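# Nested DNFs with Nested Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested $k$-DNFs were proposed by Cooper, Bousdira and Carbonnel as an interpretable alternative to decision trees. They can depend on up to $k^2$ features, but they are not closed under complementation. We determine the price of this closure. If a boolean classifier and its complement are both nested $k$-DNFs, then the classifier has a decision tree of depth at most $2k-1$ and depends on at most $k\log_2(2k)$ features. The first bound is attained for every $k$, and the second whenever $k$ is a power of two. More generally, if the complement of a nested $k$-DNF is a nested $K$-DNF with $k\le K\le k^2$, then the largest possible number of relevant features is $\Theta(K\log(2k^2/K))$. The same order holds when nestedness is replaced by the weaker induced-matching criterion from which it was derived.

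## 1 Introduction

An abductive explanation justifies a decision by a set of feature values that forces it. Over boolean features, all decisions of a classifier $\kappa$ have explanations of size at most $k$ precisely when $\kappa$ and its complement $\overline\kappa$ both have $k$-DNFs. Cooper, Bousdira and Carbonnel [5] show that it suffices for $\kappa$ to have a $k$-DNF with no induced matching of size $k+1$. From this criterion they derive a concrete family of models, the nested $k$-DNFs.

Their conclusion names two limitations of this family. A nested $k$-DNF contains at most $k^2$ literals, and its complement need not be a nested $k$-DNF. The asymmetry affects their experiments, where one model is trained for each class. They attribute both limitations to their definitions and expect that there is room for improvement.

In this paper, we determine how much room there is within their framework. The bound $k^2$ is easily seen to be forced by the induced-matching criterion itself. Our main results show that the two limitations are in tension: the simpler the complement is required to be, the fewer features the classifier can use.

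Bounding the number of relevant variables of a boolean function is a classical problem [7, 4]. For explanations of size $k$ in general, Wellens [10] proves the upper bound $4^k/2$, and Wegener's monotone address function [9] has $\Theta(4^k/\sqrt k)$ relevant variables. See [8, 6] for the corresponding problem on set systems. When $\kappa$ and $\overline\kappa$ are both nested $k$-DNFs, the best earlier bounds we know are $k^2$ on the number of features [5] and the general bound $k^2$ on tree depth [2]. In the special case where both formulas have at most $k$ terms, Tarsi's lemma [1] gives at most $2k-1$ features. We will see that no linear bound on the number of features holds for nested formulas in general.

The earlier work closest in technique comes from another area. Asinowski, Keszegh and Miltzow [3] prove that, in house allocation with $m$ applicants, the largest possible number of houses used by some Pareto optimal matching is $\Theta(m\log m)$. The rows of a nested DNF behave much like their preference lists. We borrow their harmonic summation in Section 5, and the doubling pattern of our constructions is modelled on theirs.

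In Section 3, we show that if $\kappa$ and $\overline\kappa$ are nested $k$-DNFs, then $\kappa$ has a decision tree of depth at most $2k-1$ and at most $k\log_2(2k)$ relevant features. In Section 4, we construct monotone classifiers with exactly this many features for every power of two $k$. Section 5 extends the bound on features, up to a constant factor, to the induced-matching criterion and to complements with a larger parameter $K\le k^2$. Section 6 shows that the resulting trade-off is optimal up to a constant factor.

## 2 Preliminaries

A classifier is a function $\kappa:\{0,1\}^n\to\{0,1\}$. A feature is *relevant* if flipping it changes the value of $\kappa$ on some input, and $\mathrm{rel}(\kappa)$ denotes the number of relevant features. Each relevant feature occurs in every DNF for $\kappa$. We treat terms as sets of literals and DNFs as sets of terms. In a $k$-DNF, all terms have size at most $k$. We write $\log$ for the binary logarithm.

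The following two definitions are taken from [5].

**Definition 1.** An *induced matching* of size $m$ in a DNF $D$ consists of literals $\ell_1,\dots,\ell_m$ and terms $t_1,\dots,t_m\in D$ such that $\ell_i\in t_j$ if and only if $i=j$. The largest such $m$ is denoted by $\mathrm{mim}(D)$. A classifier satisfies the *matching criterion with parameter $k$* if it is expressed by a $k$-DNF $D$ with $\mathrm{mim}(D)\le k$.

**Definition 2.** A *row* is a sequence of literals. A term is *generated* by a list of rows if it is the union of one prefix, possibly empty, of each row. A DNF is a *nested $k$-DNF* if there are $k$ rows of length $k$ that generate each of its terms using prefixes of total length at most $k$.

Fewer or shorter rows may be used, since they can be padded. We also call a classifier a nested $k$-DNF when it is expressed by one. We use three facts from [5]:

- Every nested $k$-DNF $D$ has $\mathrm{mim}(D)\le k$.
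- Every $k$-DNF with at most $k$ terms is a nested $k$-DNF, with one row per term.
- Every function of $k$ variables is a nested $k$-DNF.

**Lemma 1.** *Every DNF $D$ has a set of at most $\mathrm{mim}(D)$ terms that together contain all its literals. In particular, a classifier satisfying the matching criterion with parameter $k$ has at most $k^2$ relevant features.*

*Proof.* Take an inclusion-minimal set of terms containing all literals of $D$. Each of these terms has a literal that lies in none of the others. These literals and terms form an induced matching. ∎

The bound $k^2$ is attained by a disjunction of $k$ terms of size $k$ on disjoint sets of features.

## 3 Nested complements imply few features

Throughout this section, $D$ and $D'$ are DNFs for $\kappa$ and $\overline\kappa$ whose terms are all generated by one list of $R\ge1$ rows. For two nested $k$-DNFs, we put their rows together and take $R=2k$. No bound on the length of rows or terms will be needed.

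Let $\ell_{i,j}$ be the $j$th literal of row $i$. For a consistent set of literals $Q$, let $p_i(Q)$ be the length of the longest prefix of row $i$ contained in $Q$. The literal following this prefix, if there is one, is the *next literal* of the row. A row with a next literal is *blocked* if the negation of that literal is in $Q$, and *open* otherwise.

We build a decision tree $T$ whose nodes are consistent sets of literals, starting from the root $\emptyset$. If two open rows at a node $Q$ have next literals $x$ and $\overline x$, then $Q$ tests one such feature $x$ and has children $Q\cup\{x\}$ and $Q\cup\{\overline x\}$. Otherwise $Q$ is a leaf.

**Lemma 2.** *The tree $T$ has depth at most $R-1$, and $\kappa$ is constant on the inputs satisfying any given leaf.*

*Proof.* Each outcome of a test blocks an open row, and a blocked row remains blocked at all descendants. At the $h$th test on a path there are therefore at least $h-1$ blocked rows and two open rows. Hence $h\le R-1$.

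Let $Q$ be a leaf. The next literals of the open rows are on features not assigned by $Q$, and no two of them are complementary. So some input $w$ satisfies $Q$ and falsifies all of them. For each $i$, the longest prefix of row $i$ satisfied by $w$ has length exactly $p_i(Q)$. Now $w$ satisfies some term of $D$ or $D'$. This term is a union of prefixes satisfied by $w$, so it is contained in $Q$. Thus $Q$ determines the value of $\kappa$. ∎

**Proposition 1.** *If $\kappa$ and $\overline\kappa$ are nested $k$-DNFs, then $\kappa$ has a decision tree of depth at most $2k-1$. This bound is sharp for every $k\ge1$.*

*Proof.* The bound is Lemma 2 with $R=2k$. For sharpness, let
$$\kappa=\bigvee_{i=1}^{k} y_1\cdots y_{i-1}x_i,
\qquad\text{so that}\qquad
\overline\kappa=\overline{x_1}\cdots\overline{x_k}\ \vee\ \bigvee_{i=1}^{k-1}\overline{x_1}\cdots\overline{x_i}\,\overline{y_i}.$$
Both formulas are $k$-DNFs with $k$ terms, so both are nested. Counting by the first $i$ with $x_i=1$, the number of positive inputs in $\{0,1\}^{2k-1}$ is $\sum_{i=1}^k4^{k-i}$, which is odd. In a tree of depth less than $2k-1$, every leaf receives an even number of inputs, so no such tree computes $\kappa$. ∎

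In contrast, a nested $k$-DNF with an unrestricted complement can require depth $k^2$ [5, Example 4].

A tree of depth $R-1$ may test exponentially many features in total. We now show that $T$ tests far fewer.

**Theorem 1.** *If $\kappa$ and $\overline\kappa$ have DNFs generated by the same $R$ rows, then $\mathrm{rel}(\kappa)\le\frac12R\log R$. In particular, if both are nested $k$-DNFs, then*
$$\mathrm{rel}(\kappa)\le k\log(2k).$$

*Proof.* Let $N$ be the number of features tested in $T$. By Lemma 2, $\mathrm{rel}(\kappa)\le N$. We will prove that $4^N\le R^R$.

For each row $i$, let $L_i$ be the maximum of $p_i(Q)$ over all leaves $Q$, and choose a leaf $Q_i$ attaining it. The leaves $Q_1,\dots,Q_R$ need not be distinct. Call a position $(i,j)$ *live* if $1\le j\le L_i$. For a position $(i,j)$ and a literal $\ell$, put
$$s_{i,j}=|\{q: p_i(Q_q)\ge j\}|,\qquad c(\ell)=|\{q:\ell\in Q_q\}|,$$
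where $q$ ranges over $\{1,\dots,R\}$. We have $s_{i,0}=R$ and $s_{i,L_i}\ge1$. Telescoping along each row gives
$$\prod_{(i,j)\text{ live}}\frac{s_{i,j-1}}{s_{i,j}}=\prod_{i=1}^R\frac{R}{s_{i,L_i}}\le R^R. \tag{1}$$
Every factor on the left is at least 1.

We claim that if a leaf $Q$ contains $\overline\ell$, then there is a live position $(i,j)$ with $\ell_{i,j}=\ell$ and $p_i(Q)=j-1$. Consider the ancestor of $Q$ that tests the feature of $\ell$. At this node, some open row $i$ has next literal $\ell_{i,j}=\ell$. The branch leading to $Q$ blocks this row, so $p_i(Q)=j-1$. Every leaf in the other branch has $p_i\ge j$, so $(i,j)$ is live. This proves the claim.

Now let $\ell$ be either literal of a tested feature, and let $P(\ell)$ be the set of live positions holding $\ell$. Some leaf contains $\overline\ell$, so $P(\ell)$ is non-empty by the claim. For $(i,j)\in P(\ell)$, every leaf counted by $s_{i,j}$ contains $\ell$, and hence
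$$1\le s_{i,j}\le c(\ell).$$
The difference $s_{i,j-1}-s_{i,j}$ counts the indices $q$ with $p_i(Q_q)=j-1$. Applying the claim to each $Q_q$ that contains $\overline\ell$, we obtain
$$\sum_{(i,j)\in P(\ell)}(s_{i,j-1}-s_{i,j})\ge c(\overline\ell).$$
Together, these inequalities give
$$\prod_{(i,j)\in P(\ell)}\frac{s_{i,j-1}}{s_{i,j}}
\ \ge\ 1+\sum_{(i,j)\in P(\ell)}\frac{s_{i,j-1}-s_{i,j}}{s_{i,j}}
\ \ge\ 1+\frac{c(\overline\ell)}{c(\ell)}.$$
The positions holding a tested feature $x$, with either sign, therefore contribute to (1) a factor of at least
$$\Bigl(1+\frac{c(\overline x)}{c(x)}\Bigr)\Bigl(1+\frac{c(x)}{c(\overline x)}\Bigr)\ge4.$$
Different features occupy different positions, so $4^N\le R^R$. ∎

## 4 Tournament classifiers

In this section we show that Theorem 1 is exact when $k=2^{m-1}$ for an integer $m\ge1$. As in the monotone address function [9], our classifier takes a majority vote and consults further features in case of a tie. Here the tie-break is repeated over $m$ rounds.

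The *players* are the $2k$ vertices of the cube $\{0,1\}^m$. A player is *even* or *odd* according to its number of ones, so there are $k$ players of each kind. Each edge $e$ of the cube joins an even and an odd player, and carries a feature $x_e$. There are $mk=k\log(2k)$ features. If $e$ is the edge at player $a$ in direction $h$, we set
$$\ell_{a,h}=\begin{cases}x_e&\text{if $a$ is even,}\\ \overline{x_e}&\text{if $a$ is odd.}\end{cases}$$
The row of player $a$ is $(\ell_{a,1},\dots,\ell_{a,m})$. Its length $m$ is at most $k$, and each literal occurs exactly once among all the rows.

An input $v$ determines a tournament with rounds $1,\dots,m$:

- All players are active in round 1.
- In round $h$, a game is played on every edge in direction $h$ whose endpoints are both active. Its winner is the endpoint $a$ for which $\ell_{a,h}$ is true.
- The active players of round $h+1$ are the winners of round $h$. In particular, a player with no active opponent drops out.

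The *score* $\sigma_h(v)$ is the number of even winners minus the number of odd winners in round $h$.

**Definition 3.** The *tournament classifier* $\tau_k$ returns 1 if the first non-zero score is positive. It returns 0 if that score is negative or if all scores are zero.

**Example 1.** For $k=2$, after renaming the features, the even rows are $(x_1,x_3)$ and $(x_2,x_4)$, and the odd rows are $(\overline{x_1},\overline{x_4})$ and $(\overline{x_2},\overline{x_3})$. We obtain
$$\tau_2=x_1x_2\vee x_1x_3\vee x_2x_4,\qquad
\overline{\tau_2}=\overline{x_1}\,\overline{x_2}\vee\overline{x_1}\,\overline{x_4}\vee\overline{x_2}\,\overline{x_3}.$$

**Theorem 2.** *For every power of two $k$, the classifier $\tau_k$ is monotone, both $\tau_k$ and $\overline{\tau_k}$ are nested $k$-DNFs, and $\mathrm{rel}(\tau_k)=k\log(2k)$.*

*Proof.* Fix an input $v$. Let $r$ be the first round with a non-zero score, or $r=m$ if there is none. The *winning side* consists of the even players if $\tau_k(v)=1$, and of the odd players otherwise. Let $t_v$ be the set of literals $\ell_{a,h}$ such that $h\le r$ and $a$ is a player of the winning side who wins in round $h$. The input $v$ satisfies $t_v$.

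A winner of round $h$ has won in every earlier round, so $t_v$ is generated by the $k$ rows of the winning side. Round $h$ has at most $k/2^{h-1}$ games, and for $h<r$ each side wins exactly half of those played. The total length of the prefixes is therefore
$$|t_v|\le\sum_{h=1}^{r-1}\frac{k}{2^h}+\frac{k}{2^{r-1}}=k.$$

We next show that every input $u$ satisfying $t_v$ has $\tau_k(u)=\tau_k(v)$. This is clear if $u$ and $v$ have the same winners in rounds $1,\dots,r$. Otherwise, let $h\le r$ be the first round in which the winners differ. All earlier scores are zero under both inputs, and the same games are played in round $h$. Since $u$ satisfies $t_v$, the winning side of $v$ keeps all its wins in this round. As the winners differ, it gains at least one more. Thus $\sigma_h(u)>\sigma_h(v)\ge0$ if $\tau_k(v)=1$, and $\sigma_h(u)<\sigma_h(v)\le0$ if $\tau_k(v)=0$. In both cases $\tau_k(u)=\tau_k(v)$.

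It follows that the terms $t_v$ of the positive inputs form a nested $k$-DNF for $\tau_k$, and those of the negative inputs form one for $\overline{\tau_k}$. The first formula has only positive literals, so $\tau_k$ is monotone.

It remains to show that every feature $x_e$ is relevant. Let $e$ have direction $g$ and even endpoint $a$. Define an input $v$ by making $\ell_{b,h}$ true exactly when $b_h=a_h$. This is consistent, because the endpoints of an edge in direction $h$ differ in coordinate $h$. By induction, the winners of round $h$ are the players that agree with $a$ in the first $h$ coordinates. For $h<m$ they form a subcube of positive dimension, so $\sigma_h(v)=0$. The only winner of round $m$ is $a$, so $\sigma_m(v)=1$ and $\tau_k(v)=1$.

The game on $e$ is played in round $g$ and won by $a$. Flipping $x_e$ leaves the earlier rounds unchanged and decreases $\sigma_g$ by 2. This score becomes negative, and the output becomes 0. ∎

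For other values of $k$, the bound of Theorem 1 is attained up to an additive linear term. We use the following composition rule.

**Lemma 3.** *Let $\kappa_1,\kappa_2$ be non-constant classifiers on disjoint sets of features. Suppose that $\kappa_i$ is a nested $k_i$-DNF and $\overline{\kappa_i}$ is a nested $K_i$-DNF. Then $\kappa=\kappa_1\vee\kappa_2$ is a nested $(k_1+k_2)$-DNF, $\overline\kappa$ is a nested $(K_1+K_2)$-DNF, and $\mathrm{rel}(\kappa)=\mathrm{rel}(\kappa_1)+\mathrm{rel}(\kappa_2)$.*

*Proof.* In each case, put the two lists of rows together. For $\kappa$, use the terms of both formulas. For $\overline\kappa$, use all unions of a term for $\overline{\kappa_1}$ and a term for $\overline{\kappa_2}$. Relevance is preserved because either classifier can be fixed to 0 independently of the other. ∎

**Corollary 1.** *Let $F(k)$ be the maximum of $\mathrm{rel}(\kappa)$ over all $\kappa$ such that $\kappa$ and $\overline\kappa$ are nested $k$-DNFs. For every $k\ge1$,*
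$$k\log(2k)-2k<F(k)\le k\log(2k),$$
*with equality on the right when $k$ is a power of two.*

*Proof.* Only the left inequality remains to be proved. Write $k$ as a sum of powers of two $k_1>k_2>\cdots$, and put $\pi_j=k_j/k$. Theorem 2 and Lemma 3 give
$$F(k)\ge\sum_jk_j\log(2k_j)=k\log(2k)-k\sum_j\pi_j\log(1/\pi_j).$$
By Gibbs' inequality with the weights $2^{-j}$, the last sum is at most $\sum_jj\pi_j=\sum_j\sum_{i\ge j}\pi_i$. Each $k_j$ exceeds the sum of all later summands, so each tail $\sum_{i\ge j}\pi_i$ is less than half of the previous one. The tails therefore sum to less than 2. ∎

## 5 Induced matchings and complementation

One might hope to escape Theorem 1 by using the matching criterion in place of nestedness. In this section we show that this gains at most a constant factor in the number of features. There are now no rows to follow, so a different argument is needed.

Let $C$ be an *irredundant tautology*: a DNF satisfied by every input, from which no term can be removed without losing this property. For each $t\in C$, the set $P_t$ of inputs that satisfy $t$ and no other term of $C$ is non-empty.

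Given $\alpha\in\{0,1\}^n$, we select an input $w^t\in P_t$ one coordinate at a time, following $\alpha$ whenever possible. Suppose that $w^t_1,\dots,w^t_{i-1}$ have been chosen.

- If all members of $P_t$ with this prefix have the same $i$th coordinate, then $w^t_i$ takes that value, and we say that $t$ *forces* feature $i$.
- Otherwise, we set $w^t_i=\alpha_i$.

This procedure has three properties.

**(a)** Whether $t$ forces $i$, and the forced value, depend only on $\alpha_1,\dots,\alpha_{i-1}$.

**(b)** The term $t$ forces every feature that occurs in it.

**(c)** If $t$ forces $i$, then some term $s(t,i)\in C$ has exactly one literal that is false at $w^t$, and this literal is on feature $i$.

Properties (a) and (b) are immediate. For (c), flip coordinate $i$ of $w^t$. The resulting input is not in $P_t$. Since $C$ is a tautology, this input satisfies a term $s(t,i)\ne t$. That term is false at $w^t$, because $w^t\in P_t$.

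For $J\subseteq C$, let $\varphi(J)$ be the expected number of features forced by at least one term of $J$, when $\alpha$ is chosen uniformly at random. By (b), $\varphi(J)$ is at least the number of features occurring in $J$.

**Lemma 4.** *Let $C$ be an irredundant tautology with $\mathrm{mim}(C)\le M$. Every non-empty $J\subseteq C$ contains a term $t$ such that*
$$\varphi(J)-\varphi(J\setminus\{t\})\le\frac{2M}{|J|}.$$

*Proof.* Fix $\alpha$. Let $U$ be the set of features forced by exactly one term of $J$, and for $i\in U$ let $t_i$ be that term. Let $I\subseteq U$ consist of those $i$ whose forced value is $\alpha_i$. Then
$$w^t_i=\alpha_i\qquad\text{for all }t\in J\text{ and }i\in I. \tag{2}$$
For $i\in I$, let $\ell_i$ be the literal on feature $i$ that is false at $\alpha$. By (2), all these literals are false at every $w^t$ with $t\in J$. By (c), the term $s(t_i,i)$ contains $\ell_i$ and none of the others. We have found an induced matching of size $|I|$, so $|I|\le M$.

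Now choose $\alpha$ at random. By (a), membership of $i$ in $U$ and its forced value are determined before $\alpha_i$ is read. Hence $\Pr(i\in I)=\frac12\Pr(i\in U)$, and so $\mathbb E|U|\le2M$. Finally,
$$\sum_{t\in J}\bigl(\varphi(J)-\varphi(J\setminus\{t\})\bigr)=\mathbb E|U|,$$
and the lemma follows by averaging. ∎

Tarsi's lemma [1] states that an irredundant tautology, or equivalently a minimally unsatisfiable CNF, has fewer variables than it has terms (clauses). Lemma 4 lets us replace the number of terms by the size of a largest induced matching, at a logarithmic cost.

**Corollary 2.** *An irredundant tautology $C$ with $\mathrm{mim}(C)\le M$, where $M\ge1$, contains at most $2M(1+\ln M)$ variables. For every power of two $M\ge2$, there is one with $\frac12M\log M$ variables.*

*Proof.* By Lemma 1, some set $J$ of at most $M$ terms contains all the variables. Removing its terms one at a time by Lemma 4 gives $\varphi(J)\le2M\sum_{j=1}^M1/j\le2M(1+\ln M)$.

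For the second statement, put $k=M/2$ and take an irredundant tautology contained in the union of the two nested $k$-DNFs of Theorem 2. An induced matching uses at most $k$ terms from each formula. The terms kept from the first formula still express $\tau_k$, so all $k\log(2k)$ variables occur. ∎

For classifiers, we obtain a bound that treats the two classes separately.

**Theorem 3.** *Let $1\le k\le K\le k^2$ be integers. Suppose that $\kappa$ satisfies the matching criterion with parameter $k$, and that $\overline\kappa$ has a DNF $D'$, with terms of any size, such that $\mathrm{mim}(D')\le K$. Then*
$$\mathrm{rel}(\kappa)\le2(k+K)\Bigl(1+\ln\frac{k^2}{K}\Bigr)\le4K\log\frac{2k^2}{K}.$$

*Proof.* Let $D$ be a $k$-DNF for $\kappa$ with $\mathrm{mim}(D)\le k$. Delete terms from $D$ and $D'$ until $C=D\cup D'$ is an irredundant tautology. No positive input satisfies a term of $D'$, and no negative input satisfies a term of $D$. Hence $D$ and $D'$ still express $\kappa$ and $\overline\kappa$. An induced matching in $C$ splits into one in $D$ and one in $D'$, so $\mathrm{mim}(C)\le M$, where $M=k+K$.

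We claim that, for every $\alpha$, a term $t\in D$ forces at most $2k$ features. At most $k$ features occur in $t$. If $t$ forces a feature $i$ that does not occur in it, then flipping coordinate $i$ of $w^t$ gives an input satisfying both $t$ and $s(t,i)$. This input is positive, so $s(t,i)\in D$. By (c), these terms $s(t,i)$ and their literals that are false at $w^t$ form an induced matching in $D$. There are thus at most $k$ such features, which proves the claim. Consequently,
$$\varphi(J)\le2k|J|\qquad\text{for every }J\subseteq D. \tag{3}$$

By Lemma 1, there is a set $J\subseteq D$ of at most $k$ terms containing all literals of $D$. Then $\mathrm{rel}(\kappa)\le\varphi(J)$. Put $j_0=\lceil K/k\rceil\le k$. Remove terms from $J$ by Lemma 4 until at most $j_0$ remain, and apply (3) to the remainder. This gives
$$\mathrm{rel}(\kappa)\le2kj_0+2M\sum_{j=j_0+1}^{k}\frac1j\le2kj_0+2M\ln\frac{k}{j_0}.$$
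The first inequality of the theorem follows from $kj_0\le M$ and $k/j_0\le k^2/K$. The second follows from $k\le K$ and $\ln z\le\log z$ for $z\ge1$. ∎

**Corollary 3.** *If $\kappa$ and $\overline\kappa$ both satisfy the matching criterion with parameter $k$, then $\mathrm{rel}(\kappa)\le k'$, where $k'=\lfloor4k(1+\ln k)\rfloor$. In particular, both are nested $k'$-DNFs and have decision trees of depth at most $k'$.*

*Proof.* Take $K=k$ in Theorem 3. Every function of $k'$ variables has both representations. ∎

At the other end of the range, a quadratic blow-up under complementation affects *every* model that uses a constant fraction of its $k^2$ features.

**Corollary 4.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all $k>1/\delta$. If $\kappa$ satisfies the matching criterion with parameter $k$ and $\mathrm{rel}(\kappa)\ge\varepsilon k^2$, then every DNF $D'$ for $\overline\kappa$ has $\mathrm{mim}(D')\ge\delta k^2$.*

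*Proof.* Choose $\delta\in(0,1]$ such that $4z\log(2/z)<\varepsilon$ for all $0<z<\delta$. If $\mathrm{mim}(D')<\delta k^2$, then $K=\max(k,\mathrm{mim}(D'))$ is less than $\delta k^2$. Theorem 3 then gives $\mathrm{rel}(\kappa)<\varepsilon k^2$. ∎

## 6 Optimality of the trade-off

We now show that Theorem 3 has the right order throughout its range, even for nested formulas. The building block is a classifier with few terms whose complement is nested.

**Lemma 5.** *Let $d\ge1$, and let $w\ge2^{d+1}$ be a power of two. There is a classifier $\beta$ with $\mathrm{rel}(\beta)=dw/2$ such that $\beta$ has a $w$-DNF with $2^d$ terms and $\overline\beta$ is a nested $w$-DNF.*

*Proof.* Take a complete binary tree of depth $d$. Give each internal node at depth $h$ its own set of $w/2^{h+1}\ge2$ features. Each of the $d$ levels of internal nodes carries $w/2$ features.

An input determines a walk from the root. The walk moves left if all features of the current node equal 1, moves right if they all equal 0, and stops otherwise. Let $\beta$ be 1 exactly when the walk reaches a leaf.

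The walk reaches a node $\nu$ at depth $h$ precisely when the input satisfies a term $t_\nu$ of size $w-w/2^h$, which fixes the features of the proper ancestors of $\nu$. The terms of the leaves form the required DNF for $\beta$. Every feature is relevant: take an input whose walk passes through the node of that feature and reaches a leaf. Flipping the feature stops the walk at that node.

The complement is the disjunction of the terms
$$t_\nu\cup\{x,\overline y\}, \tag{4}$$
where $\nu$ is an internal node and $x,y$ are distinct features of $\nu$. These terms have size at most $w$, since $w/2^h\ge4$ for $h<d$.

To generate them, attach $w/2^d$ rows of length $d$ to each leaf, for a total of $w$ rows. An internal node $\mu$ at depth $h$ has $w/2^{h+1}$ rows below each child. Write the positive literals of $\mu$ in position $h+1$ of the rows below its left child, one per row. Do the same with its negative literals and its right child.

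Each literal now occurs exactly once, and a literal of $\mu$ is preceded in its row only by literals of $t_\mu$. Every literal of the term (4) belongs to a node $\mu$ that is $\nu$ or an ancestor of $\nu$, and then $t_\mu\subseteq t_\nu$. Hence (4) is a union of prefixes, whose total length equals its size. ∎

**Theorem 4.** *For all integers $1\le k\le K\le k^2$, there is a nested $k$-DNF $\kappa$ whose complement is a nested $K$-DNF and for which*
$$\mathrm{rel}(\kappa)\ge\frac1{32}K\log\frac{2k^2}{K}.$$

*Proof.* Put $g=\lfloor K/k\rfloor$ and $d=\lfloor\log(k^2/K)\rfloor-1$. Then $K/(2k)\le g\le k$ and $\log(2k^2/K)<d+3$. We distinguish two cases.

*Case 1: $d\le0$.* Let $\kappa$ be a disjunction of $g$ terms of size $k$ on disjoint sets of features. It is a nested $k$-DNF. Its complement is a $g$-DNF generated by $gk\le K$ rows of length one. We have $\mathrm{rel}(\kappa)=gk\ge K/2$, which suffices because $\log(2k^2/K)<3$.

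*Case 2: $d\ge1$.* Let $w$ be the largest power of two not exceeding $k$. Since $2^{d+1}\le k^2/K\le k$, we have $w\ge2^{d+1}$. Let $\kappa$ be the disjunction of $g$ copies of the classifier of Lemma 5 on disjoint sets of features. It has $g2^d\le k$ terms of size at most $k$, so it is a nested $k$-DNF. By Lemma 3, its complement is a nested $gw$-DNF, and $gw\le K$. Finally, $w>k/2$ and $d+3\le4d$ give
$$\mathrm{rel}(\kappa)=\frac{gdw}{2}\ge\frac{Kd}{8}\ge\frac1{32}K\log\frac{2k^2}{K}.\qquad∎$$

Table 1 collects the bounds. In its last two lines, the entry is the same whether one requires nestedness or only the matching criterion.

| Condition on $\kappa$ | Condition on $\overline\kappa$ | Maximum of $\mathrm{rel}(\kappa)$ |
|---|---|---|
| nested $k$-DNF | nested $k$-DNF | $k\log(2k)-O(k)$, and exactly $k\log(2k)$ for powers of two |
| criterion with parameter $k$ | criterion with parameter $k$ | $\Theta(k\log(2k))$ |
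| parameter $k$ | parameter $K$, with $k\le K\le k^2$ | $\Theta(K\log(2k^2/K))$ |
| parameter $k$ | none | $k^2$ |

*Table 1: The number of features available under each condition on the complement.*

## 7 Conclusion and future work

The asymmetry of nested $k$-DNFs is responsible for much of their expressive power. Any family of nested $k$-DNFs that is closed under complementation consists of decision trees of depth at most $2k-1$, each on at most $k\log(2k)$ features. Tournament classifiers attain the feature bound for every power of two. Replacing nestedness by the matching criterion changes the number of features by at most a constant factor, and reaching order $k^2$ features requires a complement with parameter of order $k^2$.

These bounds concern families in which both classes have the stated form. One can still accept a model whenever either class is nested, as in [5], and keep $k^2$ features. Going beyond $k^2$ requires an interpretability criterion other than small induced matchings.

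Three questions remain open. The first is the exact value of $F(k)$ when $k$ is not a power of two. The second is the leading coefficient of $k\log k$ when both classes satisfy the matching criterion, which our results place between $1$ and $4\ln2<2.8$. The third is whether such classifiers always have decision trees of depth $O(k)$, as they do in the nested case.
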